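# THE GUMBEL LAW FOR THE HAUSDORFF ERROR OF A RANDOM CONVEX HULL, AND THE SMOOTHNESS IT REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Delta_n$ be the Hausdorff distance between a convex body $K\subset\mathbb R^d$, $d\ge2$, and the convex hull of $n$ independent points of $K$. Either the points have a density which, near $\partial K$, is asymptotic to a positive continuous function times a power of the distance to $\partial K$, or they lie on $\partial K$ and have a positive continuous density there. We find $(a_n)$, $(b_n)$ such that $(\Delta_n-b_n)/a_n$ has a Gumbel limit whenever $\partial K$ is $C^2$, and in the plane whenever $\partial K$ is $C^{1,1}$. The curvature may vanish, and nothing is assumed about the way it attains its maximum. Two constructions for uniform samples show that these hypotheses are sharp. For $d\ge3$ there is a $C^{1,1}$ body, smooth away from one point, for which $\Delta_n$ has no non-degenerate limit law. For $d=2$ there is a body without such a limit law for every modulus of continuity $\omega$ of the normal with $\omega(s)/s\to\infty$ as $s\downarrow0$.

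*Keywords:* Convex body; random polytope; Hausdorff metric; Gumbel distribution; Poisson approximation; rolling ball; Gauss curvature

AMS 2020 Subject Classification: Primary 60D05; Secondary 52A22, 60G70

## 1. Introduction

The endpoint of a distribution on the line is estimated by the sample maximum, and extreme value theory tells us exactly when the error has a limit law. In several dimensions the endpoint becomes a convex support and the maximum becomes a convex hull. We ask when the error has a limit law in that setting.

Let $K\subset\mathbb R^d$ be a convex body, let $X_1,\dots,X_n$ be independent points of $K$ with law $\mu$, and let $K_n$ be their convex hull. Write $S$ for the unit sphere and $h$ for the support function of $K$. The Hausdorff distance between $K$ and $K_n$ is

$$\Delta_n=\max_{u\in S}Y(u),\qquad Y(u):=h(u)-\max_{i\le n}\langle X_i,u\rangle. \tag{1}$$

Its order of magnitude was studied by Bárány (1989), Dümbgen and Walther (1996) and Brunel (2019); see Prochno *et al.* (2025) for an overview.

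Bräker, Hsing and Bingham (1998) obtained a Gumbel limit for $d=2$. They assume that the curvature is positive and has a bounded derivative, and they impose a condition, labelled $(*)$, near the points of $\partial K$ where the error tends to be largest. Calka and Yukich (2023, 2024) have announced a Gumbel limit for uniform samples in smooth bodies of any dimension, the setting of the later lecture being $C^3$ bodies. We have not seen their proof, and claim no priority for that case. For points on a $C^3$ boundary of positive curvature, Glasauer and Schneider (1996) found the first-order behaviour of $\Delta_n$. Sonnleitner (2025) deduced a Gumbel limit from the work of Janson (1986, 1987) when the density is proportional to the square root of the curvature, and left other densities as an open problem.

We prove the Gumbel law for every $C^2$ body in every dimension, and for every $C^{1,1}$ body in the plane. The densities may be of the kind considered by Bräker *et al.*, or may be arbitrary positive continuous densities on $\partial K$, which answers Sonnleitner's question. Positive curvature, a third derivative and condition $(*)$ are all dispensed with. We also show that for uniform samples the result fails for some $C^{1,1}$ bodies when $d\ge3$, and fails in the plane if the Lipschitz condition on the normal is relaxed to any modulus $\omega$ with $\omega(s)/s\to\infty$.

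The method is to count local maxima of $Y$. Deep facets of $K_n$ come in clusters, but high local maxima of $Y$ do not. The mean number of these is an integral of the type introduced by Rényi and Sulanke (1963), in which the probability content of a cap can be left unexpanded. This is why so little smoothness is needed. For related uses of critical points, and of Poisson approximation for geometric extremes, see Bobrowski and Adler (2014) and Calka and Chenavier (2014).

Section 2 contains the main result, Theorem 1, with explicit constants, examples, and a variant for bodies depending on $n$, Theorem 2. The counterexamples form Theorem 3, which is stated and proved in Section 3. The results of Section 2 are proved in Section 4.

## 2. Limit law for $\Delta_n$ – the smooth case

Put $m=d-1\ge1$. We write $|\cdot|$ for Euclidean length and for volume of the appropriate dimension, and $du$, $dy$ for surface measure on $S$, $\partial K$. The boundary is $C^{1,1}$ if the outer unit normal $\nu$ is Lipschitz. Equivalently, a ball *rolls freely* in $K$: for some $r>0$, every boundary point belongs to a ball of radius $r$ contained in $K$ (cf. Walther (1999)). The Gauss curvature $\kappa$ then exists almost everywhere and is bounded. We assume that

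(A) $\partial K$ is $C^2$, or

(B) $d=2$ and $\partial K$ is $C^{1,1}$.

Let $g:\partial K\to(0,\infty)$ be continuous, and let $\alpha\ge-1$. If $\alpha>-1$, we assume that $\mu$ has a density $f$ on $K$ with

$$f(y-s\nu(y))/s^\alpha\to g(y)\qquad(s\downarrow0), \tag{2}$$

uniformly in $y\in\partial K$. Uniform sampling has $\alpha=0$. By $\alpha=-1$ we mean that $\mu$ is the measure $g(y)\,dy$ on $\partial K$.

Define

$$\lambda=\frac{\sqrt\kappa}{g},\qquad\lambda_0=\operatorname{ess\,sup}\lambda\in(0,\infty),\qquad\beta=\alpha+1+\frac m2,\qquad\gamma=\frac m{2\beta}.$$

With $\Gamma_\alpha=\Gamma(\alpha+1)$ for $\alpha>-1$ and $\Gamma_{-1}=1$, let

$$c_0=\frac{(2\pi)^{m/2}\Gamma_\alpha}{\Gamma(\beta+1)},\qquad c_1=\frac1{\Gamma(1+m/2)}\left(\frac{\Gamma(\beta+1)}{\sqrt8\,\Gamma(\beta+\frac12)}\right)^m,$$

$$\ell_n=\gamma\log n,\qquad\tau_n=\left(\frac{\lambda_0\ell_n}{c_0n}\right)^{1/\beta},\qquad a_n=\frac{\tau_n}{\beta\ell_n}.$$

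For $u\in S$ choose, measurably, $y_u\in\partial K$ with $\nu(y_u)=u$. The cap of height $t$ in direction $u$, and its content, are

$$\mathcal C(u,t)=\{x\in K:\langle x,u\rangle>h(u)-t\},\qquad v(u,t)=\mu(\mathcal C(u,t)).$$

Finally, set

$$H_n(t)=c_1\ell_n^m\tau_n^{-m/2}\int_S\frac{e^{-nv(u,t)}}{\lambda_0\,g(y_u)}\,du.$$

**Theorem 1.** *Suppose that* (A) *or* (B) *holds and that $\mu$ is as above. For large $n$ the equation $H_n(b_n)=1$ has a unique solution $b_n>0$. It satisfies $b_n\sim\tau_n$, and*

$$\lim_{n\to\infty}P\{\Delta_n\le b_n+a_nx\}=\exp(-e^{-x}),\qquad x\in\mathbb R.$$

**Remark.** In this generality no centring can be expressed through $K$, $\alpha$ and $g$ alone. On the unit disc, compare densities equal to $g_0$ and to $g_0(1+|\log s|^{-1/2})$ at small distances $s$ from the boundary, where $g_0$ is constant. Both satisfy (2) with $\alpha=0$ and $g\equiv g_0$, but their centrings $b_n$ differ by a quantity of order $a_n\sqrt{\log n}$. Thus an explicit centring, including that of Bräker *et al.*, needs some rate of convergence in (2).

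Given such a rate and Hölder continuity, everything reduces to the integral

$$I(s)=\int_{\{\kappa>0\}}\sqrt{\kappa(y)}\,\exp\Big\{-s\Big(\frac{\lambda_0}{\lambda(y)}-1\Big)\Big\}\,dy.$$

**Corollary.** *Suppose that, for some $\eta\in(0,1]$, $\partial K$ is $C^{2,\eta}$, $g$ is $\eta$-Hölder and, if $\alpha>-1$, the error in* (2) *is uniformly $O(s^\eta)$. Put*

$$s_n=\ell_n+(m-\gamma)\log\ell_n+\log I(\ell_n)+\log\{c_1(c_0/\lambda_0)^\gamma\}.$$

*Then $P\{c_0n\Delta_n^\beta/\lambda_0\le s_n+x\}\to\exp(-e^{-x})$ for all $x\in\mathbb R$.*

**Example 1.** If $\lambda$ is constant then $I\equiv\int\sqrt\kappa\,dy$. For the uniform law on the unit disc, the variable

$$\frac{4\sqrt2}{3\pi}\,n\Delta_n^{3/2}-\frac13\log n-\frac23\log\log n-\frac23\log\frac\pi2$$

is asymptotically Gumbel, as found by Bräker *et al.* For $\alpha=-1$ and $g\propto\sqrt\kappa$ we get $s_n=\log n+(d-2)\log\log n+\log(c_0c_1)$, which is the result of Sonnleitner (2025).

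**Example 2.** In the Corollary, suppose that $\lambda$ attains its maximum at finitely many points $y_j$. Suppose also that $\lambda_0/\lambda-1=\frac12\langle B_jz,z\rangle+o(|z|^2)$ in orthonormal tangent coordinates at $y_j$, with $B_j$ positive definite. Laplace's method gives

$$I(s)\sim(2\pi/s)^{m/2}\sum_j\sqrt{\kappa(y_j)/\det B_j},$$

so the coefficient of $\log\log n$ drops from $m-\gamma$ to $m/2-\gamma$. Elsewhere the boundary may have flat or cylindrical parts.

**Example 3.** Let $K$ be the unit disc and $\alpha=0$. Let $g(y)=g_0(1+1/|\log|y-y_0||)$ near $y_0$, and $g>g_0$ away from $y_0$. Then

$$I(s)=O\Big(\int_0^\infty e^{-s/x-x}\,dx\Big)=O(e^{-\sqrt s}).$$

Condition $(*)$ requires $I(s)$ to be at least a negative power of $s$ along a sequence $s\sim\ell_n$, so it fails here. Theorem 1 still applies.

**Moving bodies.** For Section 3 we need an approximation which remains valid when $K$ changes with $n$ and its small caps are not nearly parabolic. For small $s>0$ let

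$$\Sigma(u,s)=\{x\in K:\langle x,u\rangle=h(u)-s\}.$$

If $\alpha>-1$, let $\mu_{u,s}$ have density $f$ with respect to $m$-dimensional volume on $\Sigma(u,s)$. If $\alpha=-1$, let it have density $g/\sin\angle(\nu,u)$ with respect to $(m-1)$-dimensional Hausdorff measure on the relative boundary of $\Sigma(u,s)$. Writing $[\mathbf x]$ for the convex hull of $\mathbf x=(x_1,\dots,x_d)$, put

$$A(u,s)=\mu_{u,s}(\Sigma(u,s)),\qquad J(u,s)=\frac1d\int|[\mathbf x]|\,\mathbf 1\{y_u-su\in[\mathbf x]\}\,\mu_{u,s}^{\otimes d}(d\mathbf x). \tag{3}$$

By Fubini's theorem or the coarea formula, $v(u,t')-v(u,t)=\int_t^{t'}A(u,s)\,ds$ for small $0<t<t'$.

**Theorem 2.** *Let $K^{(n)}$ be $C^2$ convex bodies whose principal curvatures lie in a fixed compact subset of $(0,\infty)$. Let $\Delta_n$, $v$, $A$ and $J$ refer to the uniform law on $K^{(n)}$. Let $t_n\asymp(\log n/n)^{2/(d+1)}$ and $W_n(u)=n^mJ(u,t_n)/A(u,t_n)$. Then $W_n(u)\asymp(\log n)^mt_n^{-m/2}$ uniformly in $u$, and for every sequence $t_n'\sim t_n$,*

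$$P\{\Delta_n\le t_n'\}-\exp\Big\{-\int_SW_n(u)e^{-nv(u,t_n')}\,du\Big\}\to0.$$

## 3. Limit laws for $\Delta_n$ – the borderline case

In this section the sample is uniform on the body, so that $\alpha=0$ and $\beta=(d+1)/2$. Call $K$ *irregular* if there are no constants $a_n'>0$, $b_n'$ for which $(\Delta_n-b_n')/a_n'$ has a non-degenerate limit law.

**Theorem 3.** (a) *For every $d\ge3$ there is an irregular convex body whose boundary is $C^{1,1}$, and is $C^\infty$ away from a single point.*

(b) *Let $\omega$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. There is an irregular planar convex body with $C^1$ boundary such that $|\nu(y)-\nu(y')|\le C\omega(|y-y'|)$ for some $C$ and all $y,y'\in\partial K$.*

*In both cases $\Delta_n$, suitably normalized, tends to the Gumbel law along one subsequence, and along another to the law*

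$$G_\Theta(x)=\exp(-e^{-x}-e^{-\Theta x})$$

*for some $\Theta\in(0,1)$.*

The bodies are obtained by adding many small ripples to a smooth boundary. A *profile* is a function $\Phi(z)=|z|^2/2+\chi(z)$ on $\mathbb R^m$, with $\chi\in C_c^\infty$, whose Hessian is positive definite everywhere. Put

$$\rho(w,\sigma)=\frac1{c_0\sigma^\beta}\int\big(\sigma-\Phi(z)+\Phi(w)+\langle\nabla\Phi(w),z-w\rangle\big)_+\,dz,\qquad\theta=\inf_{w\in\mathbb R^m,\,\sigma>0}\rho(w,\sigma).$$

Thus $\rho$ is the volume of a cap of the epigraph of $\Phi$, divided by the corresponding volume for $|z|^2/2$. Both $\rho$ and $\partial_\sigma\rho$ are continuous. For bounded $\sigma$ and large $|w|$ we have $\rho=1$.

The first lemma accounts for the difference between $d=2$ and $d\ge3$. In higher dimensions a cap can be smaller than the maximal Gauss curvature would suggest. This possibility was suggested to us by the fact that ellipsoids maximize the Monge–Ampère eigenvalue at given volume (Brandolini *et al.* (2009)).

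**Lemma 1.** *For $m=1$ there is a profile with $\theta=1/2$. For $m\ge2$ there is a profile with $\max\det D^2\Phi<\theta^{-2}$. In both cases the infimum $\theta$ is attained.*

*Proof.* For $m=1$, take $\chi''$ smooth, even, compactly supported and of integral zero, with values in $(-1,3]$ and equal to $3$ near $0$. Since $\Phi''\le4$ we have $\rho\ge1/2$, with equality for $w=0$ and small $\sigma$.

Let $m\ge2$, and let $(R,\vartheta)$ be polar coordinates for $(z_1,z_2)$. Consider the polynomial $P_\epsilon=\epsilon R^3\cos3\vartheta+2\epsilon^2R^4$. In the $(z_1,z_2)$-plane, $R^3\cos3\vartheta$ is harmonic with Hessian determinant $-36R^2$, and the Laplacian of $2R^4$ is $32R^2$. Hence, for small $\epsilon>0$,

$$\det D^2(|z|^2/2+P_\epsilon)=1-4\epsilon^2R^2+O(\epsilon^3R^3)\le1,\qquad|z|\le2. \tag{4}$$

For $0<s\le1/4$, the solution $R\le1$ of $R^2/2+P_\epsilon=s$ satisfies

$$R^2=2s-2\epsilon(2s)^{3/2}\cos3\vartheta+\epsilon^2(2s)^2(6\cos^23\vartheta-4)+O(\epsilon^3s^{5/2}).$$

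The area enclosed by this curve is therefore

$$2\pi s-4\pi\epsilon^2s^2+O(\epsilon^3s^{5/2})<2\pi s. \tag{5}$$

Choose a smooth $\zeta$ equal to $1$ on $|z|\le2$ and to $0$ on $|z|\ge3$. Choose a smooth convex $\Psi$ equal to $0$ on $|z|\le1$ and to $|z|^2/2-k$ on $|z|\ge2$, for some constant $k$; a suitable convex non-decreasing function of $|z|^2/2$ will do. Fix $\eta>0$ with $\eta D^2\Psi\le\frac12\mathrm{Id}$, and let

$$\Phi_1(z)=\tfrac12|z|^2+\zeta(z)P_\epsilon(z)-\eta\Psi(z)-\eta k(1-\zeta(\epsilon z)).$$

For small $\epsilon$ its Hessian is positive definite, with determinant at most $1$. On $|z|\le2$ the determinant bound follows from (4) and the convexity of $\Psi$. On $|z|\ge2$ the Hessian is $(1-\eta)\mathrm{Id}+O(\epsilon)$.

For $0<s\le1/4$ the set $\{\Phi_1<s\}$ lies in the unit ball. By (5) and Fubini's theorem, its volume is less than that of $\{|z|^2/2<s\}$. Moreover, $\Phi_1=(1-\eta)|z|^2/2$ outside a compact set. Hence $\Phi(z)=\Phi_1(z/\sqrt{1-\eta})$ is a profile with

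$$1\le\max\det D^2\Phi\le(1-\eta)^{-m},\qquad\theta\le\rho(0,\tfrac14)<(1-\eta)^{m/2}.$$

Finally, uniformly in $w$, $\rho(w,\sigma)$ tends to $(\det D^2\Phi(w))^{-1/2}$ as $\sigma\to0$ and to $1$ as $\sigma\to\infty$. These limits are bounded away from $\theta$, so the infimum is attained. $\square$

**Lemma 2.** *Let $\Phi$ be as in Lemma 1, let $1<q<\theta^{-2}$, and put $\Theta=\theta\sqrt q$. Let $K$ be a $C^\infty$ body with positive curvature, let $\kappa_0=\max\kappa$, and suppose that $\kappa(y_*)=\kappa_0/q$. Let $Q$ be the second fundamental form at $y_*$, and let $a_n$, $b_n$ be the constants of Theorem 1 for $K$. There are $C^\infty$ convex bodies $K^{(n)}\to K$ such that:*

(i) *$K^{(n)}$ coincides with $K$ outside a neighbourhood shrinking to $y_*$;*

(ii) *in that neighbourhood, its second fundamental forms are uniformly within $o(1)$ of the set $\{Q^{1/2}D^2\Phi(w)Q^{1/2}:w\in\mathbb R^m\}$;*

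(iii) *for $n$ uniform points in $K^{(n)}$, $P\{\Delta_n\le b_n+a_nx\}\to G_\Theta(x)$ for all $x$.*

*Proof.* Let $\rho(w_0,\sigma_0)=\theta$, and put $\epsilon=\sqrt{\tau_n/\sigma_0}$, so that $\epsilon^m=n^{-\gamma+o(1)}$. Near $y_*$, write $\partial K$ as the graph of a convex function $F$ over the tangent plane, with $D^2F(0)=Q$. In the ball $|z|\le1/\log n$ choose $N^*=n^{\gamma+o(1)}$ points $z_j$ at mutual distances at least $\epsilon\log n$. For $N\le N^*$, define $K^{n,N}$ by replacing $F$ with

$$F(z)+\epsilon^2\sum_{j\le N}\chi\big(Q^{1/2}(z-z_j)/\epsilon\big).$$

Properties (i) and (ii) hold uniformly in $N$. In particular, for large $n$ these bodies are convex and satisfy the hypothesis of Theorem 2, which we use with $t_n=\tau_n$. It remains to choose $N$.

Let $t\sim\tau_n$. We have $|K^{n,N}|/|K|=1+O(\tau_n)$ and $nv(u,t)=O(\log n)$. We may therefore compute the integral in Theorem 2 with the density $1/|K|$, at the cost of a factor $1+o(1)$.

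Let $S_j$ be the set of normals over the disc $|z-z_j|\le\frac13\epsilon\log n$. These sets are disjoint. They are unaffected by the perturbation, since the Gauss map is bijective and each ripple is supported inside its disc. Caps of height at most $2\tau_n$ have diameter $O(\epsilon)$. Hence the integrand is that of $K$ outside $\bigcup_{j\le N}S_j$, and for $j\le N$ its integral $L_j(t)$ over $S_j$ does not depend on $N$.

For $K$ itself, Theorems 1 and 2 show that the integral over $S$ at $t=b_n+a_nx$ tends to $e^{-x}$. The part over $\bigcup_jS_j$ tends to $0$, because there $nv\sim\sqrt q\,\ell_n$, while $W_n=n^{\gamma+o(1)}$. The integral for $K^{n,N}$ is thus

$$(1+o(1))\Big(e^{-x}+\sum_{j\le N}L_j(b_n+a_nx)\Big). \tag{6}$$

Let $u\in S_j$ be the normal over $z_j+\epsilon Q^{-1/2}w$. Use $w$ as the horizontal coordinate and measure heights in units of $\epsilon^2$. The Hessian of the boundary is then $D^2\Phi+o(1)$, and $u$ makes an angle $o(1)$ with $\nu(y_*)$. Consequently, uniformly in $j$ and $u$, for $t\sim\tau_n$,

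$$\frac{nv(u,t)}{\ell_n}=\sqrt q\,\rho(w,\sigma_0)+o(1),\qquad na_nA(u,t)=\sqrt q\Big(\rho+\frac{\sigma_0}\beta\partial_\sigma\rho\Big)(w,\sigma_0)+o(1). \tag{7}$$

Now $|S_j|=n^{-\gamma+o(1)}$, and any fixed ball about $w_0$ corresponds to a set of normals of measure $\asymp\epsilon^m$. The first relation in (7) therefore gives $L_j(t)=n^{-\gamma\Theta+o(1)}$. It also shows that, for each $\eta>0$, the directions with $\rho(w,\sigma_0)>\theta+\eta$ contribute $o(L_j(t))$.

For small $\eta$ the set $\{w:\rho(w,\sigma_0)\le\theta+\eta\}$ is compact. As $\eta\downarrow0$ it decreases to a set of global minimizers of $\rho$, at which $\partial_\sigma\rho=0$. Integrating the second relation in (7) from $b_n$ to $b_n+a_nx$, we obtain

$$L_j(b_n+a_nx)/L_j(b_n)\to e^{-\Theta x}\quad\text{uniformly in }j.$$

Since $0<\Theta<1$, we have $\max_jL_j(b_n)\to0$ and $\sum_{j\le N^*}L_j(b_n)\to\infty$. Choose $N$ so that $\sum_{j\le N}L_j(b_n)\to1$, and let $K^{(n)}=K^{n,N}$. Then (6) tends to $e^{-x}+e^{-\Theta x}$, and (iii) follows from Theorem 2. $\square$

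*Proof of Theorem 3.* We construct smooth bodies $K^{[1]},K^{[2]},\dots$, each obtained from its predecessor by Lemma 2 with the same $\Phi$ and $q$. We also construct nested closed Hausdorff balls $\mathcal B_k$ centred at $K^{[k]}$, with radii tending to $0$. Note that for fixed $n$ the law of $\Delta_n$ depends weakly continuously on the body.

Given $K^{[k]}$ and $\mathcal B_k$, Theorem 1 provides $n\ge k$ for which the normalized law of $\Delta_n$ is at Lévy distance less than $1/k$ from the Gumbel law. Shrink $\mathcal B_k$ so that this holds throughout it. Lemma 2 then provides $n'\ge k$, as large as we please, and $K^{[k+1]}$ in the interior of $\mathcal B_k$, for which the normalized law of $\Delta_{n'}$ is at distance less than $1/k$ from $G_\Theta$. Choose $\mathcal B_{k+1}\subset\mathcal B_k$ so that this persists in $\mathcal B_{k+1}$.

The limit body $K$ lies in every $\mathcal B_k$, and so has both subsequential limits. As $G_\Theta$ is not of Gumbel type, the convergence of types theorem shows that $K$ is irregular. We must still choose the points $y_*$ and check the smoothness of $K$.

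(a) Take $\max\det D^2\Phi<q<\theta^{-2}$. Let $K^{[1]}$ be a prolate ellipsoid of revolution with $\kappa_0>q\min\kappa$. Since $d\ge3$, the set $\{\kappa=\kappa_0/q\}$ contains a circle. On it choose distinct points $y_k\to y_\infty$, and disjoint closed balls about the $y_k$ that shrink to $y_\infty$. Perform the $k$th step inside the $k$th ball, with $y_*=y_k$.

By (ii), the new Gauss curvatures are at most $(\kappa_0/q)\max\det D^2\Phi+o(1)<\kappa_0$. The maximal curvature therefore remains $\kappa_0$, and the construction can continue. Again by (ii), the principal curvatures can be kept bounded independently of $k$. By Blaschke's rolling theorem a ball of fixed radius rolls freely in every $K^{[k]}$, and hence in $K$. Every point other than $y_\infty$ has a neighbourhood which is changed only finitely often.

(b) Take $q=2$, and let $K^{[1]}$ be an ellipse with $\max\kappa>2\min\kappa$. At each step take for $y_*$ a point where the curvature is half its current maximum. The step does not touch the points of extreme curvature, so the inequality $\max\kappa>2\min\kappa$ persists and such a point always exists.

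Write $[K]_\omega=\sup_{y\ne y'}|\nu(y)-\nu(y')|/\omega(|y-y'|)$. In Lemma 2 we have $\limsup_n[K^{(n)}]_\omega\le[K]_\omega$. Indeed, the normals of the $K^{(n)}$ are Lipschitz uniformly in $n$, so the quotient is uniformly small when $|y-y'|$ is small. For the other pairs we use the uniform convergence of the normals. We can thus keep $[K^{[k]}]_\omega<[K^{[1]}]_\omega+1$ for all $k$.

Each pair consisting of a boundary point of the limit body and an outer normal there is a limit of such pairs for $K^{[k]}$. The bound therefore passes to the limit, and it also shows that the normal is unique. $\square$

## 4. Proof of Theorem 1

We treat the settings of Theorems 1 and 2 together. In the latter, $K$ depends on $n$, $\alpha=0$ and $g=1/|K|$. Let $\delta(x)$ be the distance from $x$ to $\partial K$. In both settings there is $r>0$, independent of $n$, such that a ball of radius $r$ rolls freely in $K$, $\operatorname{diam}K\le1/r$, $r\le g\le1/r$ and, when $\alpha>-1$,

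$$r\delta^\alpha\le f\le\delta^\alpha/r\quad\text{on }\{x\in K:0<\delta(x)\le r\}.$$

The normal $\nu$ is then $(1/r)$-Lipschitz. Positive constants $c$, $C$ may change from line to line.

Identify $u^\perp$ isometrically with $\mathbb R^m$, and introduce local coordinates

$$T(z,\xi)=y_u+\sqrt t\,z-t\xi u,\qquad\varphi_{u,t}(z)=\inf\{\xi:T(z,\xi)\in K\}.$$

The function $\varphi_{u,t}$ is convex and non-negative, and it vanishes at $0$. On a fixed ball and for small $t$, the rolling ball gives $\varphi_{u,t}(z)\le|z|^2/r$. The normal over $z$ is parallel to $u+\sqrt t\,\nabla\varphi_{u,t}(z)$, so the gradients are uniformly Lipschitz there. Thus if $t_n\to0$, every sequence $\varphi_{u_n,t_n}$ has a subsequence converging locally uniformly, together with its gradients, to a convex $C^1$ function $\varphi$.

Call such a limit *proper* if it vanishes only at $0$. Call a sequence of Borel sets $G_n\subset S$ *regular* if all subsequential limits obtained with $u_n\in G_n$ are proper.

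The proof has two parts. Proposition 1 approximates the law of $\Delta_n$ when the directions that matter form a regular sequence. Proposition 2 shows that, under (A) or (B), the caps in these directions are asymptotically parabolic.

**Proposition 1.** *Let $t=t_n\asymp(\log n/n)^{1/\beta}$. Let $(G_n)$ be regular, and suppose that $nv(u,t)\ge\ell_n+\sqrt{\ell_n}$ for $u\notin G_n$. Then*

$$P\{\Delta_n\le t\}-e^{-\Lambda_n}\to0,\qquad\Lambda_n:=n^m\int_{G_n}\frac{J(u,t)}{A(u,t)}e^{-nv(u,t)}\,du.$$

*Proof.* We use Lemmas 3, 4 and 5, which are established afterwards.

Let $\Pi$ be a Poisson process of intensity $n\mu$, and define $Y$ and $\Delta$ from $\Pi$ as in (1). It suffices to prove the assertion for $\Delta$. Indeed, the argument applies equally to the intensities $(n\pm n^{2/3})\mu$. These change $\Lambda_n$ by a factor $1+o(1)$, since $nv=O(\log n)$ on $G_n$ by Lemma 4. With probability tending to $1$ the sample can be sandwiched between two such processes, and $\Delta$ decreases when points are added.

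Call $u$ *critical, of height $s$,* if $Y(u)=s\in(0,r/2)$ and $\Pi\cap\Sigma(u,s)$ consists of $d$ affinely independent points whose convex hull contains $p=y_u-su$.

Suppose that $Y$ attains its maximum $s\in(0,r/2)$ at $u$. For $u'\in S\setminus\{u\}$, the rolling ball at $y_u$ gives

$$\max_{x\in\Pi}\langle x,u'\rangle\ge h(u')-s\ge\langle p,u'\rangle+(r-s)(1-\langle u,u'\rangle)>\langle p,u'\rangle.$$

For $u'$ close to $u$, the maximum on the left is attained in $\Pi\cap\Sigma(u,s)$. Hence for every non-zero $w\perp u$ there is $x\in\Pi\cap\Sigma(u,s)$ with $\langle x-p,w\rangle>0$. So $p$ is interior, within the hyperplane, to the convex hull of these points. A hyperplane meeting the interior of $K$ is $\mu$-null, so almost surely there are exactly $d$ such points. Thus $u$ is critical.

Also $P\{\Delta\ge r/2\}\to0$. This follows from a union bound over a fixed finite net of directions, as $Y$ is uniformly Lipschitz.

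To count critical directions we use the Blaschke–Petkantschin formula. Parametrize affinely independent $d$-tuples by the oriented hyperplane $(u,s)$ which they span, $0<s<r/2$, and by their positions in it. The formula states that

$$\mu^{\otimes d}(d\mathbf x)=m!\,|[\mathbf x]|\,\mu_{u,s}^{\otimes d}(d\mathbf x)\,ds\,du.$$

See Schneider and Weil (2008; Theorem 7.2.7) for $\alpha>-1$, and Zähle (1990) or Reitzner (2002) for points on a hypersurface. By the multivariate Mecke formula, the critical pairs $(u,s)$ therefore have intensity

$$n^dJ(u,s)e^{-nv(u,s)}\,ds\,du. \tag{8}$$

If only pairs with some further property are counted, (8) is multiplied by the probability of that property under a law $P_{u,s}$. Under $P_{u,s}$ the configuration consists of $d$ points, with joint law proportional to the measure integrated in (3), and an independent copy of $\Pi\setminus\mathcal C(u,s)$.

We have $t^{-m/2}\le Ce^{\ell_n}$. By Lemma 3, the expected number of critical directions outside $G_n$ of height greater than $t$ is $O(\ell_n^de^{-\sqrt{\ell_n}})$. By the same lemma, we can fix $M>1$ so large that the expected number of height greater than $Mt$ tends to $0$. Call $u$ *marked* if it is critical, lies in $G_n$ and has height in $(t,Mt]$. If $N$ is the number of marked directions, then

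$$P\{\Delta\le t\}=P\{N=0\}+o(1). \tag{9}$$

By Lemma 4, uniformly in $u\in G_n$, the measure $nA(u,s)e^{-n(v(u,s)-v(u,t))}\,ds$ gives mass $1-o(1)$ to $(t,t(1+\ell_n^{-1/2})]$ and mass $o(1)$ to the rest of $(t,Mt]$. The estimates for $J$ and $A$ in that lemma, with (8), now give

$$EN=(1+o(1))\Lambda_n.$$

Lemma 4 also provides $L$ such that, for $u\in G_n$, the closure of $\mathcal C(u,Mt)$ lies within distance $L\sqrt t$ of $y_u$. Put $R=2L+2\sqrt d$. Call a marked direction $u$ *dominant* if there is no other marked $u'$ with $|y_{u'}-y_u|\le R\sqrt t$ and $Y(u')\ge Y(u)$. Let $N'$ count the dominant directions. By Lemma 5,

$$E(N-N')=o(1)\,EN. \tag{10}$$

Partition $\mathbb R^d$ into cubes of side $\sqrt t$. Let $N_i$ and $N_i'$ count the marked and the dominant directions with $y_u$ in the $i$th cube. Then $N_i'\in\{0,1\}$. The directions belonging to one cube have measure $O(t^{m/2})$, because $\nu$ is Lipschitz. Hence $\max_iEN_i\to0$ by Lemma 3.

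Let $B_i$ index the cubes within distance $2(R+L)\sqrt t$ of the $i$th. These sets have bounded cardinality, and $N_i'$ is independent of $(N_j')_{j\notin B_i}$. For indicators with this independence property, Theorem 1 of Arratia *et al.* (1989) states that

$$|P\{N'=0\}-e^{-EN'}|\le\min\Big(1,\frac1{EN'}\Big)\sum_i\Big(\sum_{j\in B_i}EN_i'\,EN_j'+\sum_{j\in B_i\setminus\{i\}}E(N_i'N_j')\Big).$$

If two distinct cubes are within distance $2L\sqrt t$, then $N_i'N_j'=0$ by the choice of $R$. Otherwise $N_i$ and $N_j$ are independent, and $E(N_i'N_j')\le EN_i\,EN_j$. The right-hand side is therefore $O(\max_iEN_i)$, and so $P\{N'=0\}=e^{-\Lambda_n}+o(1)$.

Along subsequences on which $\Lambda_n$ is bounded, (10) allows us to replace $N'$ by $N$. Along those on which $\Lambda_n\to\infty$, we use $P\{N=0\}\le P\{N'=0\}$. The result follows from (9). $\square$

**Lemma 3.** *We have $v(u,s)\ge cs^\beta$ for $u\in S$ and $0<s\le r/2$. If $D\subset S$ is Borel, $t<r/2$ and $nt^\beta\ge1$, the expected number of critical directions in $D$ of height greater than $t$ is at most*

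$$Ct^{-m/2}\int_D(nv(u,t))^de^{-nv(u,t)}\,du.$$

*Proof.* Write $\Sigma=\Sigma(u,s)$ and $p=y_u-su$. The rolling ball shows that $|\Sigma|\ge cs^{m/2}$ and $\delta(p)=s$. We claim that

$$A(u,s)\le Cs^\alpha|\Sigma|,\qquad v(u,s)\ge cs^{\alpha+1}|\Sigma|. \tag{11}$$

Let $\alpha>-1$, and let $\|\cdot\|$ be the gauge of $\Sigma-p$. As $\delta$ is concave on $K$, we have $s(1-\|x-p\|)\le\delta(x)\le s$ on $\Sigma$. Also $\int_\Sigma(1-\|x-p\|)^\alpha\,dx=mB(m,\alpha+1)|\Sigma|$, where $B$ is the beta function. Hence $A(u,s)\asymp s^\alpha|\Sigma|$. Since $K$ contains the cone with apex $y_u$ and base $\Sigma$, we have $|\Sigma(u,s')|\ge(s'/s)^m|\Sigma|$ for $s'\le s$. Integration over $s'$ gives (11).

Let $\alpha=-1$. The second inequality follows by projecting $\partial K\cap\mathcal C(u,s)$ onto the hyperplane of $\Sigma$. For the first, let $e(x)$ be the outer unit normal of $\Sigma$, within that hyperplane, at a relative boundary point $x$. Since $\delta(p)=s$,

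$$s\le\langle x-p,\nu(x)\rangle=\langle x-p,e(x)\rangle\sin\angle(\nu(x),u).$$

The integral of $\langle x-p,e(x)\rangle$ over the relative boundary is $m|\Sigma|$, and (11) follows.

From (11) we get $v\ge cs^\beta$ and $A\le Cv/s$. Since $J\le|\Sigma|A^d$, for $s\ge t$ we have

$$n^dJ\le C\,nA\,(nv)^d\,\frac{s^{-m/2}}{ns^\beta}\le Ct^{-m/2}(nv)^d\,nA.$$

Insert this in (8), substitute $x=nv(u,s)$, and use $\int_a^\infty x^de^{-x}\,dx\le Ca^de^{-a}$ for $a\ge c$. $\square$

For a limit function $\varphi$ and $\sigma>0$, define a measure $\pi_{\varphi,\sigma}$ on $\mathbb R^m$ and a number $V(\varphi)\in(0,\infty]$ as follows. If $\alpha>-1$,

$$\pi_{\varphi,\sigma}(dz)=(\sigma-\varphi(z))^\alpha\mathbf 1\{\varphi(z)<\sigma\}\,dz,\qquad V(\varphi)=\int\frac{(1-\varphi)_+^{\alpha+1}}{\alpha+1}\,dz.$$

If $\alpha=-1$, then $\pi_{\varphi,\sigma}$ has density $1/|\nabla\varphi|$ with respect to $(m-1)$-dimensional Hausdorff measure on $\{\varphi=\sigma\}$, and $V(\varphi)=|\{\varphi<1\}|$. For a finite measure $\pi$ on $\mathbb R^m$ with bounded support, write

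$$j(\pi)=\frac1d\int|[\mathbf z]|\,\mathbf 1\{0\in[\mathbf z]\}\,\pi^{\otimes d}(d\mathbf z).$$

**Lemma 4.** *Suppose that $t=t_n\to0$, $u=u_n$ and $\varphi_n:=\varphi_{u,t}\to\varphi$. Put $g_n=g(y_u)$. Then $\liminf v(u,t)/(g_nt^\beta)\ge V(\varphi)$. If $\varphi$ is proper and $\sigma_n\to\sigma>0$, the measures $\mu_{u,\sigma_nt}/(g_nt^{\beta-1})$, expressed in the coordinate $z$, converge weakly to $\pi_{\varphi,\sigma}$, and*

$$\frac{v(u,t)}{g_nt^\beta}\to V(\varphi),\qquad\frac{A(u,\sigma_nt)}{g_nt^{\beta-1}}\to\pi_{\varphi,\sigma}(\mathbb R^m),\qquad\frac{J(u,\sigma_nt)}{(g_nt^{\beta-1})^dt^{m/2}}\to j(\pi_{\varphi,\sigma}). \tag{12}$$

*These limits are positive and finite.*

*Consequently, if $(G_n)$ is regular and $M>1$, then uniformly for $u\in G_n$ and $t/M\le s\le Mt$,*

$$\operatorname{diam}\mathcal C(u,s)=O(\sqrt t),\quad v(u,t)\asymp t^\beta,\quad A(u,s)\asymp t^{\beta-1},\quad J(u,s)\asymp t^{d(\beta-1)+m/2}.$$

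*Moreover, $A(u,s)/A(u,t)$ and $J(u,s)/J(u,t)$ tend to $1$ uniformly on $G_n$ if $s/t\to1$.*

*Proof.* Suppose first that $\alpha>-1$. Let $(z,\xi)$ range over a bounded set, with $\xi>\varphi_n(z)$, and put $a=t(\xi-\varphi_n(z))$. Then $x=T(z,\xi)$ equals $y-au$, where $y=T(z,\varphi_n(z))\in\partial K$. The rolling ball at $y$ shows that $x\in K$ and

$$a\langle u,\nu(y)\rangle-a^2/(2r)\le\delta(x)\le a.$$

So $\delta(x)\sim a$. By (2) and the continuity of $g$, uniformly,

$$f(T(z,\xi))=(1+o(1))\,g_nt^\alpha(\xi-\varphi_n(z))^\alpha. \tag{13}$$

The Jacobian of $T$ is $t^{1+m/2}$. If instead $\alpha=-1$, then over bounded sets of $z$,

$$d\mu=(1+o(1))\,g_nt^{m/2}\,dz,\qquad\sin\angle(\nu,u)=(1+o(1))\sqrt t\,|\nabla\varphi_n|. \tag{14}$$

In both cases Fatou's lemma gives the first assertion.

Now let $\varphi$ be proper. By convexity, $\varphi_n(z)\ge c|z|$ for $|z|\ge1$ and large $n$. The rescaled caps are thus uniformly bounded, and the first limit in (12) follows by dominated convergence.

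For $\alpha\ge0$, dominated convergence also gives the convergence of the measures. For $-1<\alpha<0$, note that $\sigma_n-\varphi_n(z)\ge\sigma_n(1-\|z\|_n)$ on $\{\varphi_n\le\sigma_n\}$, where $\|\cdot\|_n$ is the gauge of that set. The densities are therefore bounded in $L^p$ for some $p>1$. As they converge almost everywhere, they converge in $L^1$.

For $\alpha=-1$, write $\{\varphi_n=\sigma_n\}$ as $\{R_n(e)e:|e|=1\}$. In these coordinates $\pi_{\varphi_n,\sigma_n}$ has density $R_n(e)^{m-1}/\langle\nabla\varphi_n(R_n(e)e),e\rangle$. This converges uniformly, its denominator being at least $\sigma_n/R_n(e)$. Now use (14).

The measure $\pi_{\varphi,\sigma}$ vanishes on proper linear subspaces and charges every open cone with apex $0$. By the first property, $0\notin\partial[\mathbf z]$ for almost every $\mathbf z$, so the integrand in $j$ is almost everywhere continuous. This gives (12). By the second, $j(\pi_{\varphi,\sigma})>0$. The uniform statements follow by extracting a convergent subsequence from any sequence that would violate them. $\square$

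**Lemma 5.** *In the setting of Proposition 1, fix $M>1$ and $R>0$. Uniformly for $u\in G_n$ and $t\le s\le Mt$,*

$$P_{u,s}\{Y(u')\ge s\text{ for some }u'\ne u\text{ with }|y_{u'}-y_u|\le R\sqrt t\}\to0.$$

*Proof.* We may pass to a subsequence along which $\varphi_n=\varphi_{u,t}$ tends to a proper $\varphi$ and $\sigma_n=s/t\to\sigma\in[1,M]$. Let $\mathbf z$ be the $z$-coordinates of the $d$ points in $\Sigma(u,s)$. Let $E_\epsilon$ be the event that $[\mathbf z]$ contains the ball $|z|\le\epsilon$. By Lemma 4, the law of $\mathbf z$ converges weakly to a law under which $0$ is almost surely interior to $[\mathbf z]$. Hence

$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}P_{u,s}(E_\epsilon^c)=0. \tag{15}$$

Fix $\epsilon>0$ and suppose that $E_\epsilon$ occurs. Let $u'\ne u$ satisfy $|y_{u'}-y_u|\le R\sqrt t$. For large $n$ we have $0<\langle u,u'\rangle<1$ and $y_{u'}=T(z',\varphi_n(z'))$ with $|z'|\le R$.

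If $|z'|\le\epsilon$, then $T(z',\sigma_n)$ belongs to the convex hull of the configuration. Therefore

$$Y(u')\le\langle y_{u'}-T(z',\sigma_n),u'\rangle\le s\langle u,u'\rangle<s.$$

Now suppose that $|z'|>\epsilon$. There is $\eta\in(0,1)$, depending only on $\epsilon$ and $\varphi$, such that $\varphi_n(z')\ge2\eta$ for large $n$. For $T(z,\xi)\in K$, the formula for the normal gives

$$h(u')-\langle T(z,\xi),u'\rangle\le t\{\xi-\varphi_n(z')-\langle\nabla\varphi_n(z'),z-z'\rangle\}. \tag{16}$$

Choose $z''=kz'$, with $k>1$, such that $\varphi_n(z'')=\varphi_n(z')+\sigma_n-\eta$. The points $z''$ are uniformly bounded, and $\langle\nabla\varphi_n(z'),z''-z'\rangle\ge0$. At $(z,\xi)=(z'',\varphi_n(z''))$ we thus have $\xi\ge\sigma_n+\eta$, while the expression in braces in (16) is at most $\sigma_n-\eta$.

The gradients are locally uniformly bounded. It follows that $\mathcal C(u',s)\setminus\mathcal C(u,s)$ contains a set

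$$\{T(z,\xi):z\in D,\ \varphi_n(z)\le\xi\le\varphi_n(z)+\eta'\}.$$

Here $D$ belongs to a finite family of small cubes, and neither this family nor $\eta'>0$ depends on $n$ or $u'$. By (13) or (14), each such set has $\mu$-measure at least $ct^\beta$.

If $Y(u')\ge s$, then one of these sets lies outside $\mathcal C(u,s)$ and contains no point of the configuration. This has probability at most $Ce^{-cnt^\beta}\to0$. Together with (15), this proves the lemma. $\square$

**Proposition 2.** *Under the assumptions of Theorem 1 the following hold.*

(a) $\liminf_{t\downarrow0}\inf_{u\in S}v(u,t)/t^\beta\ge c_0/\lambda_0$.

(b) *For each $\epsilon>0$, the measure of $\{u:v(u,t)\le(1+\epsilon)c_0t^\beta/\lambda_0\}$ is bounded away from $0$ as $t\downarrow0$.*

(c) *If $t=t_n\to0$, $u=u_n$ and $v(u,t)/t^\beta\to c_0/\lambda_0$, then every subsequential limit of $\varphi_{u,t}$ is proper, and*

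$$A(u,t)\sim\frac{\beta c_0t^{\beta-1}}{\lambda_0},\qquad\frac{J(u,t)}{A(u,t)}\sim\frac{c_1}{\lambda_0g(y_u)}\Big(\frac{c_0t^\beta}{\lambda_0\sqrt t}\Big)^m. \tag{17}$$

*Proof.* We start with the paraboloid $\varphi_0(z)=|z|^2/2$. The measures $\pi_{\varphi_0,\sigma}$ are rotation invariant, and

$$\int_0^\infty e^{-\sigma}\pi_{\varphi_0,\sigma}(dz)\,d\sigma=\Gamma_\alpha e^{-|z|^2/2}\,dz.$$

Their masses and first absolute moments are proportional to $\sigma^{\beta-1}$ and $\sigma^{\beta-1/2}$ respectively. Writing $\pi_0=\pi_{\varphi_0,1}$, we deduce that $\pi_0(\mathbb R^m)=\beta c_0$, that $V(\varphi_0)=c_0$, and that for a unit vector $e$,

$$b:=\int\langle z,e\rangle_+\,\pi_0(dz)=\frac{c_0\Gamma(\beta+1)}{\sqrt{2\pi}\,\Gamma(\beta+\frac12)}.$$

If $0\in[\mathbf z]$, then $|[\mathbf z]|=\sum_i|\det(z_k:k\ne i)|/m!$. For almost every $\mathbf z$, the condition $0\in[\mathbf z]$ says that $-z_d$ lies in the cone generated by $z_1,\dots,z_m$. The $2^m$ cones generated by $\pm z_1,\dots,\pm z_m$ tile $\mathbb R^m$. Averaging over the signs therefore gives

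$$\frac{j(\pi_0)}{\pi_0(\mathbb R^m)}=\frac{2^{-m}}{m!}\int|\det(z_1,\dots,z_m)|\,d\pi_0^{\otimes m}=\frac{\pi^{m/2}(b/2)^m}{\Gamma(1+m/2)}=c_1c_0^m.$$

For the middle equality, polar coordinates show that the integral is a universal multiple of $b^m$ for rotation invariant measures. The multiple is found from the standard Gaussian law, for which $b=(2\pi)^{-1/2}$ and the integral is $2^{m/2}\Gamma(\frac{m+1}2)/\sqrt\pi$.

For $\varphi_Q(z)=\frac12\langle Qz,z\rangle$ with $Q$ positive definite, a linear change of variables yields

$$V(\varphi_Q)=\frac{c_0}{\sqrt{\det Q}},\qquad\pi_{\varphi_Q,1}(\mathbb R^m)=\frac{\beta c_0}{\sqrt{\det Q}},\qquad\frac{j(\pi_{\varphi_Q,1})}{\pi_{\varphi_Q,1}(\mathbb R^m)}=\frac{c_1c_0^m}{(\det Q)^{d/2}}. \tag{18}$$

If $Q$ is positive semidefinite and singular, then $V(\varphi_Q)=\infty$.

To prove (a) and (c), take a subsequence along which $y_u\to y_*$ and $\varphi_{u,t}\to\varphi$. Put $g_*=g(y_*)$.

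Under (A), Taylor's theorem and the continuity of the second fundamental form give $\varphi=\varphi_Q$, with $\det Q=\kappa(y_*)$. By Lemma 4 and (18),

$$\liminf v(u,t)/t^\beta\ge c_0/\lambda(y_*)\ge c_0/\lambda_0. \tag{19}$$

In the situation of (c), this forces $\det Q=(\lambda_0g_*)^2>0$.

Under (B), let $Q$ be the number $(\lambda_0g_*)^2$. Almost everywhere on a bounded interval,

$$\varphi_{u,t}''=\kappa\,(1+t(\varphi_{u,t}')^2)^{3/2}\le Q+o(1).$$

Hence $\varphi_Q-\varphi$ is convex. It vanishes at $0$ together with its derivative, so it is non-negative. Thus $V(\varphi)\ge V(\varphi_Q)$, which gives (a). In the situation of (c) we must have $V(\varphi)=V(\varphi_Q)$, so the intervals $\{\varphi<1\}$ and $\{\varphi_Q<1\}$ coincide. Then $\varphi_Q-\varphi$ vanishes at both endpoints, and by convexity on the whole interval.

So in both cases of (c), $\varphi$ is proper and $\pi_{\varphi,1}=\pi_{\varphi_Q,1}$, with $\sqrt{\det Q}=\lambda_0g_*$. Now (17) follows from (12) and (18).

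For (b), let $E$ be the set of $y\in\partial K$ at which $\nu$ is differentiable and $\lambda(y)>\lambda_0/(1+\epsilon)$. Then $\int_E\kappa\,dy>0$, so $\nu(E)$ has positive measure by the area formula. If $y\in E$ and $u=\nu(y)$, the second fundamental form $Q$ at $y$ is positive definite. Hence $y_u=y$ and $\varphi_{u,t}\to\varphi_Q$ as $t\downarrow0$. By (12) and (18), $v(u,t)/t^\beta\to c_0/\lambda(y)<(1+\epsilon)c_0/\lambda_0$. Fatou's lemma gives (b). $\square$

*Completion of the proof of Theorem 1.* Since $\ell_n^m\tau_n^{-m/2}=e^{(1+o(1))\ell_n}$, parts (a) and (b) of Proposition 2 give

$$\log H_n(k\tau_n)=(1-k^\beta+o(1))\ell_n$$

for each fixed $k>0$. The function $H_n$ is non-increasing, and on $(0,r/2)$ it is continuous and strictly decreasing. So for large $n$ the solution $b_n$ exists and is unique, and $b_n\sim\tau_n$.

Let $t\sim\tau_n$, and put

$$G_n=\{u:nv(u,t)<\ell_n+\sqrt{\ell_n}\}.$$

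By Proposition 2(a), $v(u,t)/t^\beta\to c_0/\lambda_0$ uniformly on $G_n$. By Proposition 2(c), $(G_n)$ is regular and (17) holds uniformly on $G_n$. The complement of $G_n$ contributes $O(\ell_n^me^{-\sqrt{\ell_n}})$ to $H_n(t)$. Thus $\Lambda_n=(1+o(1))H_n(t)+o(1)$, and Proposition 1 gives

$$P\{\Delta_n\le t\}-e^{-H_n(t)}\to0\qquad\text{whenever }t\sim\tau_n. \tag{20}$$

Now fix $x\ge0$. By (17) and Lemma 4, $na_nA(u,s)\to1$ uniformly for $u\in G_n$ and $t\le s\le t+a_nx$. Hence $n\{v(u,t+a_nx)-v(u,t)\}\to x$ uniformly on $G_n$. The complement of $G_n$ contributes $o(1)$ to $H_n(t+a_nx)$ as well, so

$$H_n(t+a_nx)=(e^{-x}+o(1))H_n(t)+o(1).$$

Taking $t=b_n$ and then $t=b_n-a_nx$, we find that $H_n(b_n+a_nx)\to e^{-x}$ for every real $x$. The theorem follows from (20). $\square$

*Proof of the Corollary.* Where $\lambda(y_u)\ge\lambda_0/2$, the principal curvatures are bounded above and away from zero. For such $u$, the Hölder assumptions give $\varphi_{u,t}=(1+O(t^{\eta/2}))\varphi_Q$ on bounded sets, $Q$ being the second fundamental form at $y_u$. They also make the relative errors in (13) and (14) of order $O(t^{\eta/2})$. Hence, uniformly,

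$$v(u,t)=(1+O(t^{\eta/2}))\,c_0t^\beta/\lambda(y_u).$$

Let $t\sim\tau_n$ and $s=c_0nt^\beta/\lambda_0$, so that $s\sim\ell_n$. By (19), for each $\epsilon\in(0,1)$ the directions with $\lambda(y_u)\le(1-\epsilon)\lambda_0$ contribute $o(1)$ to $H_n(t)$. The corresponding boundary points likewise contribute $o(1)$ to the right-hand side of (21) below. On the rest we use $du=\kappa\,dy$ and $\kappa/(\lambda_0g)=\sqrt\kappa\,\lambda/\lambda_0$. Letting $\epsilon\downarrow0$ gives

$$H_n(t)=(1+o(1))\,c_1(c_0/\lambda_0)^\gamma\ell_n^{m-\gamma}e^{\ell_n-s}I(s)+o(1). \tag{21}$$

The main term equals $(1+o(1))e^{s_n-s}I(s)/I(\ell_n)$.

Since $\lambda$ is Hölder continuous, $I(s)\ge cs^{-C}$ for $s\ge1$. Therefore $s_n=\ell_n+O(\log\ell_n)$. Also $\log I$ is convex and non-increasing, so

$$|(\log I)'(s)|\le\frac{\log I(0)-\log I(s)}s=O\Big(\frac{\log s}s\Big).$$

It follows that $I(s_n+x)/I(\ell_n)\to1$. Take $s=s_n+x$ in (21) and apply (20). $\square$

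*Proof of Theorem 2.* The lower bound on the principal curvatures implies that every limit function satisfies $\varphi(z)\ge c|z|^2$. So $G_n=S$ is regular, and Proposition 1 applies with $t=t_n'$. Lemma 4 gives the stated order of $W_n$, and shows that $n^mJ(u,t_n')/A(u,t_n')\sim W_n(u)$ uniformly in $u$. $\square$

## References

ARRATIA, R., GOLDSTEIN, L. AND GORDON, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Prob.* **17**, 9–25.

BÁRÁNY, I. (1989). Intrinsic volumes and $f$-vectors of random polytopes. *Math. Ann.* **285**, 671–699.

BOBROWSKI, O. AND ADLER, R. J. (2014). Distance functions, critical points, and the topology of random Čech complexes. *Homology Homotopy Appl.* **16**, 311–344.

BRÄKER, H., HSING, T. AND BINGHAM, N. H. (1998). On the Hausdorff distance between a convex set and an interior random convex hull. *Adv. Appl. Prob.* **30**, 295–316.

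BRANDOLINI, B., NITSCH, C. AND TROMBETTI, C. (2009). New isoperimetric estimates for solutions to Monge–Ampère equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **26**, 1265–1275.

BRUNEL, V.-E. (2019). Uniform behaviors of random polytopes under the Hausdorff metric. *Bernoulli* **25**, 1770–1793.

CALKA, P. AND CHENAVIER, N. (2014). Extreme values for characteristic radii of a Poisson–Voronoi tessellation. *Extremes* **17**, 359–385.

CALKA, P. AND YUKICH, J. E. (2023). Fluctuations of random convex hulls. Lecture, Banff International Research Station. See also the abstract *Maximal fluctuations of convex hull interfaces*, SGSIA workshop.

CALKA, P. AND YUKICH, J. E. (2024). Fluctuations of dynamic convex hulls. Lecture, University of Bath.

DÜMBGEN, L. AND WALTHER, G. (1996). Rates of convergence for random approximations of convex sets. *Adv. Appl. Prob.* **28**, 384–393.

GLASAUER, S. AND SCHNEIDER, R. (1996). Asymptotic approximation of smooth convex bodies by polytopes. *Forum Math.* **8**, 363–377.

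JANSON, S. (1986). Random coverings in several dimensions. *Acta Math.* **156**, 83–118.

JANSON, S. (1987). Maximal spacings in several dimensions. *Ann. Prob.* **15**, 274–280.

PROCHNO, J., SCHÜTT, C., SONNLEITNER, M. AND WERNER, E. M. (2025). Random approximation of convex bodies in Hausdorff metric. *Math. Ann.*; arXiv:2404.02870.

REITZNER, M. (2002). Random points on the boundary of smooth convex bodies. *Trans. Amer. Math. Soc.* **354**, 2243–2278.

RÉNYI, A. AND SULANKE, R. (1963). Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrsch. verw. Gebiete* **2**, 75–84.

SCHNEIDER, R. AND WEIL, W. (2008). *Stochastic and Integral Geometry*. Springer, Berlin.

SONNLEITNER, M. (2025). A limit theorem for Hausdorff approximation by random inscribed polytopes. Preprint, arXiv:2508.16442.

WALTHER, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Math. Methods Appl. Sci.* **22**, 301–316.

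ZÄHLE, M. (1990). A kinematic formula and moment measures of random sets. *Math. Nachr.* **149**, 325–340.
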